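\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,algorithm,setspace}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerating Strongly Convex Primal-Dual Gradient Dynamics via Periodic Step Sizes: Optimal Order for Ill-Conditioned Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the simultaneous primal-dual gradient iteration for a smooth, strongly convex objective under linear equality constraints. Let $\kappa$ be a known bound on the condition number of the objective, and $\tau$ a known bound on the squared condition number of the constraint matrix. With constant step sizes, halving the error takes order $\kappa\tau$ iterations in the worst case. We keep the iteration and make its two scalar step sizes periodic, with some of the dual ones negative. If $\tau\ge\kappa^{\theta}$, where $\theta=\log 2/\log(1+\sqrt2)\approx0.786$, the error is halved every $O(\sqrt{\kappa\tau})$ iterations. This is the optimal order for first-order methods, and it is reached without momentum or any extra state. For smaller $\tau$ we obtain $O(\kappa^{0.787}\tau^{0.136})$, which we do not prove to be tight. The objective need not be quadratic, and the constraints need only be consistent. Distributed integral control on a ring illustrates the result.
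\end{abstract}

\begin{spacing}{1.0}
\section{Introduction}

\IEEEPARstart{M}{any} feedback loops in networked infrastructure solve an optimization problem as they run. Congestion control~\cite{kelly} and frequency control~\cite{agc} are familiar cases. When the problem has linear equality constraints, the loop often takes the form of the primal-dual gradient (PDG) iteration~\cite{ahu}, in which integrators hold the multipliers. The speed of this iteration then decides how quickly the network settles.

Shu, Zhang, Li and Papachristodoulou~\cite{shu} built a reconfiguration procedure on this observation. Their main convergence theorem treats PDG with constant step sizes, a smooth strongly convex objective and a constraint matrix of full row rank. After tuning, it gives the contraction factor
\begin{align}\label{eq:source}
1-\frac{1}{\kappa^3(4\tau^2+2\tau+1)},
\end{align}
where $\kappa$ is the condition number of the objective and $\tau$ is the squared condition number of the constraint matrix. The proof follows~\cite{duhu}. The analysis in~\cite{as} gives a factor $1-\Omega(1/(\kappa\tau))$, the best order known to us for this iteration on this class, and~\cite{vsl} certifies rates numerically.

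There are two ways to go faster. One is to change the dynamics. The predictor-corrector method of~\cite{papc} halves the error in $O(\kappa+\tau)$ iterations (see~\cite[Table 1]{salim}). With momentum,~\cite{salim} and~\cite{ligrigas} need $O(\sqrt{\kappa\tau})$ multiplications by the constraint matrix and its transpose, and both papers prove a matching lower bound for linear-span first-order methods. These optimal methods store additional vectors, so a controller based on them needs new states.

The other way is to keep the dynamics and vary the step sizes. For gradient descent, the silver schedule~\cite{silver} lowers the cost from $\kappa$ to $\kappa^\theta$, where $\theta\approx0.786$. This exponent is optimal for predetermined step sizes~\cite{liuye,jh}, so gradient descent cannot match momentum in this way. For min-max problems, Shugart and Altschuler~\cite{sling} introduced schedules with negative step sizes and obtained optimal rates on bilinear and quadratic problems. For nonlinear gradients, their linear rate needs strong concavity in the dual variable, which a Lagrangian does not have.

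It is therefore natural to ask whether step sizes alone can bring PDG to the order $\sqrt{\kappa\tau}$ for nonquadratic objectives. We show that they can, provided that the constraints are sufficiently ill conditioned. The contributions are as follows.
\begin{itemize}
\item For smooth strongly convex objectives and consistent constraints, with known bounds on the curvature and the singular values, we construct deterministic periodic step sizes for the unmodified PDG iteration. They halve the error every $O(\sqrt{\kappa\tau})$ iterations if $\tau\ge\kappa^\theta$, and every $O(\kappa^{0.787}\tau^{0.136})$ iterations otherwise. Some dual step sizes are negative, and all are polynomially bounded after normalization.
\item We give a short proof that no choice of step sizes improves the first bound by more than a constant. For $\tau<\kappa^\theta$ a gap remains. Among schedules with nonnegative primal step sizes, it is at most a factor $O(\kappa^{0.08})$.
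\end{itemize}

Several earlier ideas enter the construction. The primal step sizes are a variant of the silver schedule, analyzed by concatenation as in~\cite{zj,gsw}. The use of cancelling positive and negative steps comes from~\cite{sling}. Chebyshev preconditioning of constraints appears in~\cite{scaman,salim}. That order $\sqrt\kappa$ projections can suffice without momentum was discovered in~\cite{proxskip} for random projection times, and a deterministic method with inner proximal problems is given in~\cite{sadiev}. Our task is to obtain all of these effects from the two PDG states, with no stored proximal center and no projection.

Section~\ref{se:prelim} describes the systems and the design problem. Section~\ref{se:redesign} gives the schedules, their rates and the lower bounds. Section~\ref{se:example} returns to a network example, and Section~\ref{se:conclusion} lists open questions. The main theorem is proved in the Appendix.

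\noindent\textbf{Notations:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and use the induced norm for matrices. For $Q\succeq0$, let $\|x\|_Q^2=\ip{x}{Qx}$. The class $\mathscr S_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. Constants in $O$, $\Omega$ and $\Theta$ are absolute. Throughout,
\[
\rho=1+\sqrt2,\qquad \theta=\log 2/\log\rho=0.7864\ldots
\]

\section{Preliminaries}\label{se:prelim}

\subsection{Target Systems}
We consider the dynamics
\begin{subequations}\label{eq:PDG}
\begin{align}
x_{k+1}&=x_k-\varepsilon_{1,k}\big(\nabla f(x_k)+B^T\lambda_k\big),\\
\lambda_{k+1}&=\lambda_k+\varepsilon_{2,k}(Bx_k-b),
\end{align}
\end{subequations}
associated with the problem $\min_x f(x)$ subject to $Bx=b$. Both updates use the state at time $k$. For constant step sizes this is the iteration that~\cite{shu} obtains from its Class-$\mathcal S$ systems.

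\begin{ass}\label{ass:main}
Numbers $0<\mu\le L$ and $0<\sigma_{\min}\le\sigma_{\max}$ are given. We have $f\in\mathscr S_{\mu,L}$, the nonzero singular values of $B$ lie in $[\sigma_{\min},\sigma_{\max}]$, and $b$ is in the range of $B$.
\end{ass}

The dimensions are arbitrary and $B$ may be rank deficient. Put $\kappa=L/\mu$ and $\tau=\sigma_{\max}^2/\sigma_{\min}^2$. Let $(x^*,\lambda^*)$ satisfy $\nabla f(x^*)+B^T\lambda^*=0$ and $Bx^*=b$. We measure the error by
\begin{align}\label{eq:V}
V_k=\|\nabla f(x_k)+B^T\lambda_k\|^2+\mu L\,\operatorname{dist}\big(x_k,\{x:Bx=b\}\big)^2 .
\end{align}
By Lemma~\ref{lem:eb} in the Appendix, $\|x_k-x^*\|\le\sqrt{2V_k}/\mu$ and $\|B^T(\lambda_k-\lambda^*)\|\le3\sqrt{\kappa V_k}$. A linear rate for $V_k$ thus gives a linear rate for the distance to the set of saddle points.

\subsection{Motivating Application}\label{se:motivation}
Let $n$ agents on a connected graph have scalar states $x^i$ and private costs $f_i\in\mathscr S_{\mu,L}$. They must agree on the minimizer of the total cost. Take $f(x)=\sum_if_i(x^i)$ and $b=0$, and let $B$ be the oriented incidence matrix, with one row per edge. Then~\eqref{eq:PDG} is a distributed integral controller. Each edge accumulates the disagreement of its endpoints, and each agent responds to its own gradient and to the incident integrators. On large sparse graphs $\tau$ can be very large, and any cycle makes the rows of $B$ dependent.

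\subsection{Problem Setup}
A \emph{schedule} is a sequence of real pairs $(\varepsilon_{1,k},\varepsilon_{2,k})$ that depends only on the four numbers in Assumption~\ref{ass:main}.

\begin{defi}
A schedule has \emph{halving period} $N$ if it is $N$-periodic and $V_N\le V_0/2$ for every system satisfying Assumption~\ref{ass:main} and every initial state.
\end{defi}

Such a schedule reaches $V_k\le\epsilon V_0$ at time $k=N\lceil\log_2(1/\epsilon)\rceil$. Our aim is to make $N$ small.

\section{Redesign Methodology}\label{se:redesign}

\subsection{Convergence Rate of the Original Systems}
An elementary eigenvalue calculation shows that constant step sizes cannot improve on the order $\kappa\tau$.

\begin{prop}\label{prop:const}
Let $\sigma_{\min}$ and $\sigma_{\max}$ be singular values of $B$. Suppose that constant step sizes give $V_k\le C_1c^{2k}V_0$, with $0<c<1$, for all $k$, all initial states and both objectives $\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2$. Then $c\ge1-2/(\kappa\tau)$.
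\end{prop}

\begin{proof}
For $f=\frac a2\|x\|^2$, a singular value $\sigma>0$ contributes the eigenvalues $1-y$, where $y^2-\varepsilon_1ay+\varepsilon_1\varepsilon_2\sigma^2=0$. Stability forces both roots to have positive real part, so $\varepsilon_1,\varepsilon_2>0$. It also forces the product of the eigenvalues to be less than one, so $\varepsilon_2<a/\sigma^2$. In particular $\varepsilon_2<\mu/\sigma_{\max}^2$. For $(a,\sigma)=(L,\sigma_{\min})$, the reciprocals of the roots sum to $L/(\varepsilon_2\sigma_{\min}^2)>\kappa\tau$. Hence one root has $|y|<2/(\kappa\tau)$.
\end{proof}

\subsection{Redesign via Periodic Step Sizes}
We describe a schedule by a list of the normalized pairs
\[
(\alpha_k,\beta_k)=\big(L\varepsilon_{1,k},\ \sigma_{\max}^2\varepsilon_{2,k}/L\big).
\]
Square brackets denote concatenation of lists. Algorithm~\ref{alg:blocks} defines the pieces.

\begin{algorithm}
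\caption{Primal blocks, dual sweeps and rounds}\label{alg:blocks}
\textbf{Setting:} Fix an integer $r\ge1$ and $\eta\in(0,1]$. Let $d$ be the power of two with $\sqrt\tau\le d<2\sqrt\tau$. Start from the list $(\pi/2)$, and replace every entry $\omega$ by the two entries $\pi-\omega/2,\ \omega/2$ until the list has $d$ entries $\omega_1,\dots,\omega_d$. Put
\[
\gamma_j=\frac{2}{1+2/\tau-\cos\omega_j}.
\]
\textbf{Primal block:} For $0<T\le1$, let $\mathsf P(T)=[(T,0)]$. For $T>1$, let
\[
\mathsf P(T)=\big[\mathsf P(T/\rho),\ (T/\rho^2,0),\ \mathsf P(T/\rho)\big].
\]
\textbf{Dual sweep:} Put $\delta=\eta/\big(16rd^4(1+1/T)\big)$. To form $\mathsf D(T)$, let $j$ run through $1,\dots,d$ a total of $2r$ times, and for each $j$ append the two pairs
\[
\big(\delta,\ \gamma_j/T-\gamma_j/\delta\big),\qquad\big(0,\ \gamma_j/\delta\big).
\]
\textbf{Rounds:} Let $\mathsf R(T)=[\mathsf D(T),\mathsf P(T)]$ and $\mathsf J(T)=[\mathsf D(T),(T,0)]$.
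\end{algorithm}

The sweep has $4rd$ entries. For $T\ge1$ the block has $2^{\lceil\log_\rho T\rceil+1}-1\le4T^\theta$ entries, and its primal step sizes sum to $T$.

The pieces have the following roles. During a block the multiplier is frozen, and the whole block obeys the same inequality as one proximal step of length $T$. During a sweep $x$ hardly moves. The two large dual steps nearly cancel, and what remains is the dual update of the predictor-corrector method~\cite{papc}. The sweep repeats this update with Chebyshev weights. A round $\mathsf J(T)$ then approximates a projected gradient step of length $T$. Algorithm~\ref{alg:schedule} assembles the rounds.

\begin{algorithm}
\caption{One period of the redesigned system}\label{alg:schedule}
\textbf{Setting:} Put $\ell=\sqrt\tau\log_2(2\kappa)$. Let $C_0$ be a sufficiently large absolute constant.

\textbf{Schedule I} (used if $\ell^{1/\theta}\ge\sqrt\kappa$): Take $r=1$ and $\eta=1/(200\sqrt\kappa)$. The period consists of $\lceil30\sqrt\kappa\rceil$ copies of $\mathsf R(\sqrt\kappa)$.

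\textbf{Schedule II} (used otherwise): Take $\eta=(2\kappa)^{-C_0}$, $r=\lceil\log_9(1/\eta)\rceil$, $h=\lceil\ell^{1/\theta}\rceil$ and $K=2h$. Put
\begin{align}\label{eq:ramp}
T_k=\frac{\min\{k,K+1-k\}}{36}\quad(1\le k\le K),\qquad H=\sum_{k=1}^KT_k=\frac{h(h+1)}{36},
\end{align}
\[
\mathsf M_0=[\mathsf R(T_1),\dots,\mathsf R(T_K)],\qquad
\mathsf M_{j+1}=[\mathsf M_j,\ \mathsf J(\rho^{j-1}H),\ \mathsf M_j].
\]
The period is $[\mathsf J(1),\mathsf M_{j^*},\mathsf D(1)]$, where $j^*$ is the least integer with $\rho^{j^*}H\ge4\kappa$.
\end{algorithm}

\begin{theo}\label{theo:main}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:main}, the schedule of Algorithm~\ref{alg:schedule} has halving period
\begin{align}\label{eq:N}
N\le C\Big(\sqrt{\kappa\tau}+\kappa^\theta\min\Big\{\sqrt\kappa,\ \big(\sqrt\tau\log_2(2\kappa)\big)^{1/\theta}\Big\}^{1-\theta}\Big).
\end{align}
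Its step sizes satisfy $0\le\alpha_k\le4\kappa$ and $|\beta_k|\le(2\kappa\tau)^C$. For every initial state and every $k\ge0$,
\begin{align}\label{eq:allk}
V_k\le(2\kappa\tau)^C\,2^{-k/N}\,V_0 .
\end{align}
\end{theo}

\begin{proof}
The proof occupies the Appendix.
\end{proof}

\begin{coro}\label{coro:upper}
Under Assumption~\ref{ass:main}, the period in Theorem~\ref{theo:main} satisfies $N\le372\sqrt{\kappa\tau}$ if $\tau\ge\kappa^\theta$, and $N=O(\kappa^{0.787}\tau^{0.136})$ if $\tau<\kappa^\theta$.
\end{coro}

\begin{proof}
If $\tau\ge\kappa^\theta$, Schedule I is used. It has at most $31\sqrt\kappa$ rounds, each of length at most $8\sqrt\tau+4\kappa^{\theta/2}\le12\sqrt\tau$. If $\tau<\kappa^\theta$, then $\sqrt{\kappa\tau}\le\kappa^\theta\tau^{(1-\theta)/(2\theta)}$, so~\eqref{eq:N} gives
\begin{align}\label{eq:small}
N=O\Big(\kappa^\theta\tau^{(1-\theta)/(2\theta)}\big(\log_2(2\kappa)\big)^{(1-\theta)/\theta}\Big).
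\end{align}
It remains to note that $\theta<0.787$ and $(1-\theta)/(2\theta)<0.136$.
\end{proof}

For $\tau\ge\kappa^\theta$, the factor~\eqref{eq:source} is thus replaced by an average factor $1-\Omega(1/\sqrt{\kappa\tau})$ per iteration.

\subsection{Limits of the Redesign}
The lower bound $\Omega(\sqrt{\kappa\tau})$ is known for linear-span first-order methods~\cite{salim,ligrigas}. For schedules it has a short proof with three scalar states, which applies directly to our error measure.

\begin{theo}\label{theo:lower}
Any schedule with halving period $N$, whatever the signs of its step sizes, satisfies $N\ge\frac{\ln2}{2}\sqrt{\kappa(\tau-1)}$.
\end{theo}

\begin{proof}
Assume $\tau>1$. Let $f(x)=\frac12x^TEx$ with $E=\text{diag}\{L,\mu\}$, let $b=0$, and let $B(s)=\sigma_{\min}\,(1,\ s\sqrt{\tau-1})$. Assumption~\ref{ass:main} holds for $s\in[-1,1]$. The transition matrix $\Phi_k(s)$ of the first $k$ iterations is a polynomial in $s$ of degree at most $k$. The error~\eqref{eq:V} is a positive definite quadratic form that depends continuously on $s$. Hence $\|\Phi_{jN}(s)\|\le C_12^{-j/2}$ on $[-1,1]$, with $C_1$ independent of $j$.

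Put $s_0=1/\sqrt{\kappa(\tau-1)}$ and $\mathrm i=\sqrt{-1}$. The maximum principle, applied to $z^{-jN}\Phi_{jN}((z+z^{-1})/2)$ on $|z|\ge1$, gives Bernstein's bound
\[
\|\Phi_{jN}(\mathrm is_0)\|\le C_12^{-j/2}\Big(s_0+\sqrt{1+s_0^2}\Big)^{jN}\le C_12^{-j/2}\exp(jNs_0).
\]
At $s=\mathrm is_0$ we have $BE^{-1}B^T=0$, with the transpose taken without conjugation. The nonzero vector $(x,\lambda)=(-E^{-1}B^T,1)$ is then fixed by every iteration, so the left side is at least one. Letting $j\to\infty$ gives $Ns_0\ge\frac12\ln2$.
\end{proof}

For small $\tau$ we also use the following result of Jeong and Hong~\cite{jh}. If $\kappa\ge2$ and $0<\epsilon\le1/2$, gradient descent with predetermined step sizes needs $\Omega(\kappa^\theta\log(1/\epsilon))$ iterations to guarantee $\|x_k-x^*\|^2\le\epsilon\|x_0-x^*\|^2$ for all objectives in $\mathscr S_{\mu,L}$ and all starting points.

\begin{coro}\label{coro:tight}
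If $\tau\ge\kappa^\theta$, the shortest halving period is $\Theta(\sqrt{\kappa\tau})$. For all $\kappa$ and $\tau$, the period in Theorem~\ref{theo:main} is within a factor $O(\kappa^{0.08})$ of the shortest halving period with nonnegative primal step sizes.
\end{coro}

\begin{proof}
For $\tau\ge2$, the first claim follows from Corollary~\ref{coro:upper} and Theorem~\ref{theo:lower}. If $\kappa^\theta\le\tau<2$, then $\sqrt{\kappa\tau}<3$ and the bound $N\ge1$ suffices.

For the second claim, take $f(x,x')=F(x)+\frac L2x'^2$ with $F\in\mathscr S_{\mu,L}$, impose $\sigma_{\max}x'=0$, and start from $x'=\lambda=0$. Then~\eqref{eq:PDG} is gradient descent on $F$, and $V_k=\|\nabla F(x_k)\|^2$. A halving period $N$ reduces the squared distance by the factor $\kappa^22^{-j}$ in $jN$ iterations. Letting $j\to\infty$ in the result of~\cite{jh} gives $N=\Omega(\kappa^\theta)$, which is trivial for $\kappa<2$. With Theorem~\ref{theo:lower}, this yields $N=\Omega(\max\{\kappa^\theta,\sqrt{\kappa\tau}\})$. The ratio of~\eqref{eq:small} to this bound is largest at $\tau=\kappa^{2\theta-1}$, and $(2\theta-1)(1-\theta)/(2\theta)<0.078$.
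\end{proof}

TABLE~\ref{table} places these bounds beside the earlier ones.

\begin{table}[ht]
\centering
\caption{Asymptotic number of iterations per halving of the error, inner iterations included.}\label{table}
\begin{tabular}{l|c|c}
\hline\hline
Method & Dynamics~\eqref{eq:PDG} kept & Iterations\\ \hline
Constant step sizes~\cite{shu} & yes & $O(\kappa^3\tau^2)$\\
Constant step sizes~\cite{as} & yes & $O(\kappa\tau)$\\
Predictor-corrector~\cite{papc,salim} & no & $O(\kappa+\tau)$\\
Momentum~\cite{salim,ligrigas} & no & $O(\sqrt{\kappa\tau})$\\ \hline
Theorem~\ref{theo:main}, $\tau\ge\kappa^\theta$ & yes & $O(\sqrt{\kappa\tau})$\\
Theorem~\ref{theo:main}, $\tau<\kappa^\theta$ & yes & $O(\kappa^{0.787}\tau^{0.136})$\\
\hline\hline
\end{tabular}
\end{table}

\begin{rem}
For quadratic $f$ and $B$ of full row rank, classical tools give the order $\sqrt{\kappa\tau}$ for all $\kappa$ and $\tau$. With $\beta_k=-\alpha_k$, the rescaled system is a Richardson iteration for a symmetric matrix with spectrum in $[-1,-\frac1{2\tau}]\cup[\frac1\kappa,2]$~\cite{rw}. One can then take as residual polynomial a Chebyshev polynomial in $(z+\frac1{2\tau})(z-\frac1\kappa)$; see~\cite{dbr} for such iterations. This argument needs a constant Hessian. By the proof of Corollary~\ref{coro:tight}, the order $\sqrt{\kappa\tau}$ is out of reach for general $f$ when $\tau$ is bounded, at least with nonnegative primal step sizes.
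\end{rem}

\subsection{Reconfiguration Steps}
A given loop is redesigned as follows.
\begin{enumerate}
\item \textbf{Identification:} Write the loop in the form~\eqref{eq:PDG}, for instance by the reverse-engineering step of~\cite{shu}, and find the four bounds in Assumption~\ref{ass:main}.
\item \textbf{Scheduling:} Compute one period of $(\alpha_k,\beta_k)$ from Algorithm~\ref{alg:schedule}.
\item \textbf{Implementation:} Replace the two gains by $\alpha_k/L$ and $L\beta_k/\sigma_{\max}^2$, indexed by a common clock.
\end{enumerate}

\section{Example Revisited}\label{se:example}
Let the graph in Section~\ref{se:motivation} be a ring with an even number $n\ge4$ of agents. The nonzero singular values of $B$ are $2\sin(j\pi/n)$ for $1\le j<n$, so $\tau=1/\sin^2(\pi/n)=\Theta(n^2)$. The rank condition of~\cite{shu} fails, but Assumption~\ref{ass:main} holds.

By Proposition~\ref{prop:const}, any constant gains asymptotically need $\Omega(n^2\kappa)$ iterations per halving for some choice of costs. If $n\ge\pi\kappa^{\theta/2}$, then $\tau\ge\kappa^\theta$, and Corollary~\ref{coro:upper} gives $O(n\sqrt\kappa)$ for all costs in $\mathscr S_{\mu,L}$. Each agent and each edge still holds one scalar state and exchanges the same kind of signal with the same neighbors.

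\section{Conclusion and Future Work}\label{se:conclusion}
For smooth strongly convex objectives and $\tau\ge\kappa^\theta$, periodic step sizes bring the PDG iteration to the optimal order $\sqrt{\kappa\tau}$ with no additional dynamics. For smaller $\tau$ they give $O(\kappa^{0.787}\tau^{0.136})$, and the exact order there remains open.

The sweeps rely on cancellation between large dual steps, and~\eqref{eq:allk} allows polynomially large transients within a period. The results assume exact, synchronous updates, and the constants have not been optimized. What can be achieved under noise, delay or gain limits is left for future work.

\appendix[Proof of Theorem~\ref{theo:main}]

We first normalize. Replace $x$ by $x-x^*$, and replace $f$ by $x\mapsto[f(x^*+x)-f(x^*)-\ip{\nabla f(x^*)}{x}]/L$. Put $u=B^T(\lambda-\lambda^*)/L$ and $W=B^TB/\sigma_{\max}^2$, and divide $V$ by $L^2$. Let $P$ be the orthogonal projector onto the range of $W$, and let $\Pi=I-P$. Then $f\in\mathscr S_{1/\kappa,1}$, $f(0)=0$, $\nabla f(0)=0$ and $Pu=u$. The spectrum of $W$ lies in $\{0\}\cup[1/\tau,1]$. With $G=\nabla f(x)+u$, one iteration and the error become
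\begin{align}\label{eq:norm}
x^+=x-\alpha G,\qquad u^+=u+\beta Wx,\qquad V=\|G\|^2+\|Px\|^2/\kappa .
\end{align}
Every function $F=f+\ip{u}{\cdot}$ satisfies the standard inequalities~\cite[Section 2.1]{nesterov}
\begin{align}\label{eq:breg}
F(x')-F(x)-\ip{\nabla F(x)}{x'-x}\ge\max\Big\{\frac{\|x'-x\|^2}{2\kappa},\ \frac{\|\nabla F(x')-\nabla F(x)\|^2}{2}\Big\}.
\end{align}

\begin{lem}\label{lem:eb}
We have $\|x\|^2\le2\kappa^2V$, $\|u\|\le3\sqrt{\kappa V}$ and $V\le2(\|x\|+\|u\|)^2$.
\end{lem}

\begin{proof}
Let $S=\ip{\nabla f(x)}{x}$. Adding~\eqref{eq:breg} for the pairs $(x,0)$ and $(0,x)$ gives $S\ge\max\{\|x\|^2/\kappa,\|\nabla f(x)\|^2\}$. Therefore
\[
S=\ip{\Pi G}{x}+\ip{\nabla f(x)}{Px}\le\sqrt S\,\big(\sqrt\kappa\|G\|+\|Px\|\big)\le\sqrt{2\kappa VS}.
\]
So $S\le2\kappa V$. The first two claims follow, since $u=G-\nabla f(x)$. The third follows from $\|\nabla f(x)\|\le\|x\|$.
\end{proof}

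\subsection{Primal Blocks}
The next definition records an inequality that a proximal step of length $T$ satisfies. It is a simplified form of the certificates used for concatenation in~\cite{zj,gsw}. Lemma~\ref{lem:join} is the corresponding form of the silver recursion~\cite{silver}; see~\cite{wmyz,ba} for proximal versions. We give a proof because we need to allow an additive error.

\begin{defi}
Let $F$ be convex and differentiable on a Euclidean space, and let $Y$ be a subset of that space. A pair $(x,x^+)$ is a \emph{$T$-step for $F$ on $Y$ with defect $\zeta\ge0$} if $x^+\in Y$ and, for all $y\in Y$,
\begin{align}\label{eq:step}
\|x^+-y\|^2+2T\big(F(x^+)-F(y)\big)+T^2\|\nabla F(x^+)\|^2\le\|x-y\|^2+\zeta .
\end{align}
The step is \emph{exact} if $\zeta=0$ and $Y$ is the whole space.
\end{defi}

\begin{lem}\label{lem:join}
Let $(x_0,x_1)$ and $(x_2,x_3)$ be $T$-steps for $F$ on $Y$ with defect $\zeta$, where $x_2=x_1-(T/\rho)\nabla F(x_1)$. Then $(x_0,x_3)$ is a $\rho T$-step on $Y$ with defect $7\zeta$. If $y\in Y$ minimizes $F$, then also $\|x_2-y\|^2\le\|x_0-y\|^2+\zeta$.
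\end{lem}

\begin{proof}
Replacing $F$ by $TF$, we may take $T=1$. Put $a=1/\rho=\sqrt2-1$, so that $1-a^2=2a$ and $1-a=\sqrt2a$. Write $g_i=\nabla F(x_i)$, $\Delta=F(x_1)-F(x_3)$ and $e=x_2-x_3$. Convexity gives
\[
\|x_2-y\|^2\le\|x_1-y\|^2-2a\big(F(x_1)-F(y)\big)+a^2\|g_1\|^2.
\]
Adding~\eqref{eq:step} for the first step, we get
\[
\|x_2-y\|^2+2\sqrt2\big(F(x_1)-F(y)\big)+2a\|g_1\|^2\le\|x_0-y\|^2+\zeta,
\]
which proves the last claim. Adding~\eqref{eq:step} for the second step, we get
\begin{align}\label{eq:join1}
\|x_3-y\|^2+2\rho\big(F(x_3)-F(y)\big)+2\sqrt2\Delta+2a\|g_1\|^2+\|g_3\|^2\le\|x_0-y\|^2+2\zeta .
\end{align}
Now use the second step at $y=x_3$, the second step at $y=x_1$, and convexity:
\[
\|g_3\|^2\le\|e\|^2+\zeta,\qquad
\|e\|^2+2a\ip{g_1}{e}+\|g_3\|^2\le2\Delta+\zeta,\qquad
\Delta\le\ip{g_1}{e}+a\|g_1\|^2 .
\]
Eliminating $e$ gives $(1-a)\Delta\ge\|g_3\|^2-a^2\|g_1\|^2-\zeta$, that is,
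\[
\sqrt2\Delta\ge\rho\|g_3\|^2-a\|g_1\|^2-\rho\zeta.
\]
Substitute this in~\eqref{eq:join1}, and use $1+2\rho=\rho^2$ and $2+2\rho<7$.
\end{proof}

\begin{prop}\label{prop:block}
The block $\mathsf P(T)$ leaves $u$ unchanged, and its first and last points form an exact $T$-step for $F=f+\ip{u}{\cdot}$. No point of the block is farther from the minimizer of $F$ than the first one.
\end{prop}

\begin{proof}
Let $T\le1$, $g=\nabla F(x)$, $x^+=x-Tg$ and $g^+=\nabla F(x^+)$. Convexity and~\eqref{eq:breg} give
\begin{align*}
\|x^+-y\|^2&\le\|x-y\|^2-2T\big(F(x)-F(y)\big)+T^2\|g\|^2,\\
F(x)-F(x^+)&\ge T\ip{g^+}{g}+\tfrac12\|g-g^+\|^2\ge\tfrac T2\big(\|g\|^2+\|g^+\|^2\big).
\end{align*}
These imply~\eqref{eq:step} with $\zeta=0$, and hence both claims. For $T>1$, use induction and Lemma~\ref{lem:join}.
\end{proof}

\subsection{Dual Sweeps}
The order of the $\gamma_j$ is of the type introduced by Lebedev and Finogenov~\cite{lf}; see also~\cite{agz}. We prove the crude stability bound that we need. Extend $\gamma_j$ periodically in $j$, and put
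\[
R=\prod_{j=1}^{2rd}(I-\gamma_jW),\qquad Q=I-R .
\]
Both matrices are symmetric and commute with $P$.

\begin{lem}\label{lem:cheb}
We have $R\Pi=\Pi$ and $0\preceq RP\preceq9^{-r}P$. Each product $\prod_{j=i+1}^{i'}(I-\gamma_jW)$ has norm at most $d^3$, and at most $1$ if $i=0$.
\end{lem}

\begin{proof}
All factors are the identity on the kernel of $W$. For an eigenvalue $w\in[1/\tau,1]$, put $z_0=1+2/\tau$ and $z=z_0-2w\in[-1,1]$. Then $1-\gamma_jw=(z-\cos\omega_j)/(z_0-\cos\omega_j)$.

View the construction of the angles as a binary tree. The root is $\pi/2$, and a node $\omega$ has left child $\pi-\omega/2$ and right child $\omega/2$. The Chebyshev polynomials $\mathcal C_m$ satisfy
\[
\mathcal C_{2m}-\cos\omega=2\big(\mathcal C_m+\cos(\omega/2)\big)\big(\mathcal C_m-\cos(\omega/2)\big).
\]
So the product of the factors at the $m$ leaves below a node $\omega$ is
\begin{align}\label{eq:node}
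\frac{\mathcal C_m(z)-\cos\omega}{\mathcal C_m(z_0)-\cos\omega}.
\end{align}
At the root its modulus is at most $1/3$, because $\mathcal C_d(z_0)\ge1+2d^2/\tau\ge3$. This proves the claim about $R$.

At the root and at left children, $\omega\ge\pi/2$, so~\eqref{eq:node} has modulus at most $1$. Suppose the path to a node ends with exactly $s\ge1$ right moves. Then $\pi/2^{s+1}\le\omega<\pi/2$, and the modulus is at most $\cot^2(\omega/2)\le16\cdot4^s/\pi^2\le8^s$.

Split an interval of leaves into maximal complete subtrees. If the root of one of them is a right child, then the leaf just before the interval lies below its left sibling. Such a subtree thus corresponds to a left move on the path to that leaf, together with the $s-1$ right moves immediately before it. These pieces of the path are disjoint, so the numbers $s$ sum to at most $\log_2d$. The product over the interval is therefore at most $8^{\log_2d}=d^3$ in modulus. For an initial interval no such subtree occurs, and the bound is $1$. Finally, an interval that meets several passes consists of one final interval followed by initial intervals.
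\end{proof}

\begin{prop}\label{prop:sweep}
Let $\mathsf D(T)$ take $(x,u)$ to $(\tilde x,\tilde u)$, and put $A=\|G\|+\|Px\|/T$. Then
\[
(1+1/T)\|\tilde x-x\|\le\eta A,\qquad
\nabla f(\tilde x)+\tilde u=RG+Q\tilde x/T+\xi\quad\text{with}\quad\|\xi\|\le\eta A .
\]
After any even number of iterations of the sweep, the current $G$ has norm at most $4A$, and $x$ has moved by at most $A$.
\end{prop}

\begin{proof}
Let $x_j,u_j,G_j$ be the values after $2j$ iterations. By~\eqref{eq:norm},
\begin{align*}
x_j&=x_{j-1}-\delta G_{j-1},\\
u_j&=u_{j-1}+\Big(\frac{\gamma_j}T-\frac{\gamma_j}\delta\Big)Wx_{j-1}+\frac{\gamma_j}\delta Wx_j
=u_{j-1}-\gamma_jW\Big(G_{j-1}-\frac{x_{j-1}}T\Big).
\end{align*}
Put $s_j=G_j-Px_j/T$ and $\Gamma=\max_j\|G_j\|$. Then $s_j=(I-\gamma_jW)s_{j-1}+e_j$, where
\[
e_j=\nabla f(x_j)-\nabla f(x_{j-1})-P(x_j-x_{j-1})/T,\qquad\|e_j\|\le(1+1/T)\delta\Gamma .
\]
Lemma~\ref{lem:cheb} and the choice of $\delta$ give, for $0\le j\le2rd$,
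\[
\Big\|s_j-\prod_{i=1}^j(I-\gamma_iW)s_0\Big\|\le\frac{\eta\Gamma}8,\qquad(1+1/T)\|x_j-x\|\le\frac{\eta\Gamma}8 .
\]
Hence $\|G_j\|\le\|s_j\|+\|Px_j\|/T\le2A+\Gamma/4$, and so $\Gamma\le4A$. Since $Q=P-RP$, we have $\xi=(s_{2rd}-Rs_0)+RP(\tilde x-x)/T$. Thus $\|\xi\|\le\eta\Gamma/4\le\eta A$.
\end{proof}

\subsection{Schedule I}
Both schedules rest on the following estimate for the block that follows a sweep.

\begin{lem}\label{lem:round}
Let $0\preceq Q\preceq I$ and $R=I-Q$. Let $(x,x^+)$ be a $T$-step for $F$ on $Y$ with defect $\zeta$, with $x\in Y$. Suppose that $\nabla F(x)=RG+Qx/T+\xi$ for some vectors $G$ and $\xi$. Put $v=(x-x^+)/T$ and $D=F(x^+)-F(x)-\ip{\nabla F(x)}{x^+-x}$. Then
\[
\|\nabla F(x^+)\|^2+\frac{\|x^+\|_Q^2}{T^2}+\frac{2D}T\le\|G\|_R^2+\frac{\|x\|_Q^2}{T^2}+2\ip{\xi}{v}+\frac\zeta{T^2}.
\]
\end{lem}

\begin{proof}
Put $w=x/T$. Taking $y=x$ in~\eqref{eq:step} and dividing by $T^2$ gives
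\[
\|\nabla F(x^+)\|^2+2D/T\le2\ip{RG+Qw+\xi}{v}-\|v\|^2+\zeta/T^2 .
\]
Add the identity $\|x^+\|_Q^2/T^2=\|w\|_Q^2-2\ip{Qw}{v}+\|v\|_Q^2$, and use $2\ip{RG}{v}-\|v\|_R^2\le\|G\|_R^2$.
\end{proof}

\begin{prop}\label{prop:I}
Let $T=\sqrt\kappa$, $r=1$ and $\eta=1/(200T)$. Define $U=\|G\|^2+\|x\|_Q^2/\kappa$, with $Q$ as in Lemma~\ref{lem:cheb}. Then $\frac89V\le U\le V$, and one round $\mathsf R(T)$ gives $U^+\le\big(1-\frac1{30T}\big)U$.
\end{prop}

\begin{proof}
The comparison with $V$ follows from $\frac89P\preceq Q\preceq P$. Put $w=x/T$ and $e=\eta A$. Since $A\le\sqrt{2V}$, we have $e\le\frac32\eta\sqrt U$. Let the sweep end at $(\tilde x,\tilde u)$ and the block at $x^+$. Put $F=f+\ip{\tilde u}{\cdot}$, and define $v$ and $D$ for the exact step $(\tilde x,x^+)$. By~\eqref{eq:breg} with $T^2=\kappa$, and by~\eqref{eq:step} at $y=x^+$,
\begin{align}\label{eq:three}
\|v\|^2\le2D,\qquad\|\nabla F(x^+)-\nabla F(\tilde x)\|^2\le2D,\qquad\|\nabla F(x^+)\|\le\|v\| .
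\end{align}
Proposition~\ref{prop:sweep} gives $\|\xi\|\le e$ and $\|\tilde x/T-w\|\le e$. Hence $\|\tilde x/T\|_Q^2\le\|w\|_Q^2+2e\sqrt U+e^2$ and $2\ip\xi v\le D/T+2Te^2$. Lemma~\ref{lem:round} now yields
\begin{align}\label{eq:diss}
U^+\le U-\big(\|G\|_Q^2+D/T\big)+2e\sqrt U+3Te^2 .
\end{align}

We next bound $U$ by the term in parentheses. Let $\bar G=RG+Qw$, which is within $2e$ of $\nabla F(\tilde x)$. By~\eqref{eq:three}, $\|\nabla F(\tilde x)\|^2\le8D$, so $\|\bar G\|^2\le16D+8e^2$. Moreover $\Pi\bar G=\Pi G$ and $Qw=P\bar G-RPG$. Therefore
\[
\|w\|_Q^2\le\tfrac98\|Qw\|^2\le\tfrac98\big(\|P\bar G\|+\tfrac19\|PG\|\big)^2\le\tfrac54\|P\bar G\|^2+\tfrac5{36}\|PG\|^2,
\]
and
\[
U\le\tfrac54\|\bar G\|^2+\tfrac{41}{36}\|PG\|^2\le20T\big(\|G\|_Q^2+D/T\big)+10e^2 .
\]
Substituting in~\eqref{eq:diss}, we obtain
\[
U^+\le\Big(1-\frac1{20T}\Big)U+2e\sqrt U+4Te^2\le\Big(1-\frac1{20T}+3\eta+9T\eta^2\Big)U\le\Big(1-\frac1{30T}\Big)U .\qedhere
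\]
\end{proof}

One period of Schedule I thus gives $V_N\le\frac98\exp(-1)V_0\le V_0/2$. Its length satisfies
\begin{align}\label{eq:NI}
N\le31\sqrt\kappa\,\big(8\sqrt\tau+4\kappa^{\theta/2}\big).
\end{align}

\subsection{Schedule II}
Let $\phi$ be the restriction of $f$ to $\ker B$, so that $\nabla\phi=\Pi\nabla f$. We show that $\mathsf M_0$ acts as one $H$-step for $\phi$. The point is that $H$ grows like the square of the number of sweeps in $\mathsf M_0$. We first treat ideal sweeps, for which $\tilde x=x$, $\xi=0$ and $Q=P$. Indices in the next proposition count rounds.

\begin{prop}\label{prop:ramp}
Let $T_k$ and $H$ be as in~\eqref{eq:ramp}, and let $x_0,\dots,x_K\in Y$. Suppose that $Px_0=0$, and that $Px_k=0$ whenever $T_k\le1$. Put
\[
u_k=P\big(x_{k-1}/T_k-\nabla f(x_{k-1})\big),\qquad F_k=f+\ip{u_k}{\cdot},
\]
and suppose that each $(x_{k-1},x_k)$ is a $T_k$-step for $F_k$ on $Y$ with defect $\zeta$. Then $(x_0,x_K)$ is an $H$-step for $\phi$ on $Y\cap\ker B$ with defect $K^5\zeta$. Moreover, for $1\le k\le K$,
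\begin{align}\label{eq:inside}
\|\Pi\nabla f(x_k)\|^2+\|Px_k\|^2/T_k^2\le\|x_0\|^2+36^2K\zeta .
\end{align}
\end{prop}

\begin{proof}
Write $t_k=T_1+\dots+T_k$, with $t_0=0$, and
\[
p_k=Px_k,\quad G_k=\nabla F_k(x_k),\quad q_k=PG_k,\quad a_k=\|\Pi\nabla f(x_k)\|^2,\quad E_k=F_k(x_k).
\]
Thus $\|G_k\|^2=a_k+\|q_k\|^2$. From~\eqref{eq:ramp} we have $t_k\ge(36T_k)^2/72$ and $T_{k+1}\ge T_k-\frac1{36}$. Hence, whenever $T_k>1$,
\begin{align}\label{eq:slow}
t_k\ge18T_k^2,\qquad T_{k+1}(1+T_{k+1})\ge T_k^2+T_k/2,\qquad T_{k+1}\ge\tfrac23T_k .
\end{align}

\emph{Residuals.} We have $\nabla F_k(x_{k-1})=\Pi\nabla f(x_{k-1})+p_{k-1}/T_k$. Apply Lemma~\ref{lem:round} with $Q=P$, $G=\nabla f(x_{k-1})$ and $\xi=0$. By~\eqref{eq:breg}, $2D\ge\|q_k-p_{k-1}/T_k\|^2$. For any vectors $q$ and $w$, we have $\|q\|^2+\|q-w\|^2/T\ge\|w\|^2/(1+T)$. It follows that
\begin{align}\label{eq:res}
a_k+\frac{\|p_k\|^2}{T_k^2}\le a_{k-1}+\frac{\|p_{k-1}\|^2}{T_k(1+T_k)}+\frac\zeta{T_k^2}.
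\end{align}
Either $p_{k-1}=0$, or $T_k(1+T_k)\ge T_{k-1}^2$ by~\eqref{eq:slow}. Summing~\eqref{eq:res} and using $a_0\le\|x_0\|^2$ proves~\eqref{eq:inside}.

\emph{Values.} Adding~\eqref{eq:step} at $y=x_k$ and at $y=x_{k+1}$ for round $k+1$ gives
\[
F_{k+1}(x_k)-E_{k+1}\ge T_{k+1}\|G_{k+1}\|^2-\zeta/T_{k+1}.
\]
Since $u_{k+1}-u_k=p_k/T_{k+1}-q_k$, we obtain
\begin{align}\label{eq:val}
E_k-E_{k+1}\ge T_{k+1}\|G_{k+1}\|^2+\ip{q_k}{p_k}-\frac{\|p_k\|^2+\zeta}{T_{k+1}} .
\end{align}

\emph{Summation.} Let $y\in Y\cap\ker B$. Then $F_k(y)=\phi(y)$, and $E_K=\phi(x_K)$ because $T_K\le1$. Summing~\eqref{eq:step} over the rounds gives
\begin{align}\label{eq:sum}
\|x_K-y\|^2+2H\big(\phi(x_K)-\phi(y)\big)+Z\le\|x_0-y\|^2+K\zeta,
\end{align}
where $Z=2\sum_{k=1}^{K-1}t_k(E_k-E_{k+1})+\sum_{k=1}^KT_k^2\|G_k\|^2$. By~\eqref{eq:val},
\[
Z\ge\sum_{k=1}^K(t_k^2-t_{k-1}^2)\big(a_k+\|q_k\|^2\big)+2\sum_{k=1}^{K-1}t_k\Big(\ip{q_k}{p_k}-\frac{\|p_k\|^2+\zeta}{T_{k+1}}\Big).
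\]
Since $t_k^2-t_{k-1}^2\ge t_kT_k$, the terms containing $q_k$ add up to at least $-t_k\|p_k\|^2/T_k$. Summation by parts gives
\[
\sum_{k=1}^K(t_k^2-t_{k-1}^2)a_k=H^2a_K+\sum_{k=1}^{K-1}t_k^2(a_k-a_{k+1}).
\]
Bounding $a_k-a_{k+1}$ from below by~\eqref{eq:res}, we arrive at
\[
Z\ge H^2a_K+\sum_{k=1}^{K-1}c_k\|p_k\|^2-\zeta\sum_{k=1}^{K-1}\Big(\frac{2t_k}{T_{k+1}}+\frac{t_k^2}{T_{k+1}^2}\Big),
\]
where
\[
c_k=\frac{(t_k-T_k)^2}{T_k^2}-\frac{t_k^2}{T_{k+1}(1+T_{k+1})}-\frac{2t_k}{T_{k+1}}-\frac{t_k}{T_k}.
\]
If $T_k\le1$, then $p_k=0$. If $T_k>1$, then~\eqref{eq:slow} gives
\[
c_k\ge\frac{t_k^2}{T_k^2(2T_k+1)}-\frac{6t_k}{T_k}\ge\frac{t_k(t_k-18T_k^2)}{3T_k^3}\ge0 .
\]
So~\eqref{eq:sum} implies~\eqref{eq:step} for $\phi$ and $H$, with defect $\zeta\sum_{k=1}^K(t_k/T_k)^2$. This is at most $K^5\zeta$, since $t_k/T_k\le36H\le K^2$.
\end{proof}

We now pass from ideal sweeps to the actual ones.

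\begin{prop}\label{prop:II}
If $C_0$ is a sufficiently large absolute constant, then Schedule II gives $V_N\le V_0/2$. Throughout the period, the states at the ends of rounds have norm at most $(2\kappa)^{O(1)}\sqrt{V_0}$.
\end{prop}

\begin{proof}
In this proof, $\Lambda$ denotes a number of the form $(2\kappa)^{C'}$. The absolute constant $C'$ may change from one occurrence to the next. It never depends on $\eta$, $r$, the round or the level $j$. Since $h\le2\sqrt\kappa$, we have $1/18\le H<4\kappa$ and $\rho^{j^*}\le4\rho\kappa/H$. Hence $K$, $7^{j^*}$, and $T$ and $1/T$ for every round, are at most $\Lambda$.

Number the rounds $i=0,\dots,i^*$, so that round $0$ is $\mathsf J(1)$. Let $(\bar x_i,\bar u_i)$ be the state after round $i$, and let $(\bar x_{-1},\bar u_{-1})$ be the initial state. Put
\[
M=\max_{-1\le i\le i^*}\big(\|\bar x_i\|+\|\bar u_i\|\big),\qquad Y=\{y:\|y\|\le M\}.
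\]

\emph{Step 1: comparison with ideal sweeps.} Let round $i$ have parameter $T$, and let its sweep end at $(\tilde x,\bar u_i)$. Apply $P$ to the identity in Proposition~\ref{prop:sweep}, and use $\|RP\|\le9^{-r}\le\eta$. This gives
\begin{align}\label{eq:ideal}
\|\tilde x-\bar x_{i-1}\|+\big\|\bar u_i-P\big(\tilde x/T-\nabla f(\tilde x)\big)\big\|\le\Lambda\eta M .
\end{align}
Call the round \emph{simple} if its sweep is followed by a single iteration. This covers every $\mathsf J(T)$, and $\mathsf R(T)$ for $T\le1$. For a simple round,~\eqref{eq:ideal} gives
\begin{align}\label{eq:simple}
\big\|\bar x_i-\Pi\big(\bar x_{i-1}-T\nabla f(\bar x_{i-1})\big)\big\|\le\Lambda\eta M .
\end{align}
Define $x_i=\Pi\bar x_i$ for simple rounds, and $x_i=\bar x_i$ for the other rounds and for $i=-1$. All these points lie in $Y$. Put $u_i=P(x_{i-1}/T-\nabla f(x_{i-1}))$. By~\eqref{eq:ideal} and~\eqref{eq:simple},
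\[
\|x_i-\bar x_i\|+\|x_{i-1}-\tilde x\|+\|u_i-\bar u_i\|\le\Lambda\eta M .
\]
This bound involves only rounds $i-1$ and $i$, so the errors do not accumulate.

If round $i$ belongs to a copy of $\mathsf M_0$, then $(\tilde x,\bar x_i)$ is an exact $T$-step for $f+\ip{\bar u_i}{\cdot}$, by Proposition~\ref{prop:block}. Replace $(\tilde x,\bar x_i,\bar u_i)$ by $(x_{i-1},x_i,u_i)$. All these vectors have norm at most $\Lambda M$, and $\nabla f$ is $1$-Lipschitz with $\nabla f(0)=0$. So for $y\in Y$ each term of~\eqref{eq:step} changes by at most $\Lambda\eta M^2$. Proposition~\ref{prop:ramp} therefore applies to every copy of $\mathsf M_0$, with $\zeta=\Lambda\eta M^2$.

\emph{Step 2: joining.} We claim that the first and last points $x_i$ of every copy of $\mathsf M_j$ form a $\rho^jH$-step for $\phi$ on $Y\cap\ker B$ with defect $\zeta_j$, where
\[
\zeta_0=\Lambda\eta M^2,\qquad\zeta_{j+1}=7(\zeta_j+\Lambda\eta M^2).
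\]
The case $j=0$ is Step 1. In $\mathsf M_{j+1}$, let the first copy of $\mathsf M_j$ end at $x'\in\ker B$. By~\eqref{eq:simple}, the second copy starts within $\Lambda\eta M$ of $x'-\rho^{j-1}H\nabla\phi(x')$. Moving its starting point there adds at most $\Lambda\eta M^2$ to its defect. Lemma~\ref{lem:join} then proves the claim. Since $7^{j^*}\le\Lambda$, we have $\zeta_j\le\Lambda\eta M^2$ for all $j\le j^*$.

\emph{Step 3: a bound on $M$.} We have $\|x-\nabla f(x)\|\le\|x\|$, because $\ip{\nabla f(x)}{x}\ge\|\nabla f(x)\|^2$. Hence~\eqref{eq:simple} for round $0$ and Lemma~\ref{lem:eb} give
\begin{align}\label{eq:x0}
\|x_0\|^2\le2\kappa^2V_0+\Lambda\eta M^2 .
\end{align}
The start of any copy of $\mathsf M_0$ is reached from $x_0$ by at most $j^*$ lists of the form $[\mathsf M_j,\mathsf J(\rho^{j-1}H)]$. By the last claim of Lemma~\ref{lem:join} with $y=0$, its squared norm is at most $\|x_0\|^2+\Lambda\eta M^2$.

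Every $x_i$ with $i\ge0$ is such a starting point or is produced inside a copy of $\mathsf M_0$. In the second case, use~\eqref{eq:inside} and apply Lemma~\ref{lem:eb} to the state $(x_i,-P\nabla f(x_i))$. In both cases, $\|x_i\|^2\le\Lambda V_0+\Lambda\eta M^2$. Also $\|u_i\|\le\Lambda\|x_{i-1}\|$, and Lemma~\ref{lem:eb} bounds the initial state. Therefore
\[
M^2\le\Lambda V_0+\Lambda\eta M^2 .
\]
For $C_0$ large enough, the last coefficient is at most $1/2$, and so $M^2\le\Lambda V_0$.

\emph{Step 4: contraction.} Take $j=j^*$ and $y=0$ in Step 2. Since $\phi\ge0$ and $\rho^{j^*}H\ge4\kappa$, inequality~\eqref{eq:x0} gives
\[
\|\Pi\nabla f(x_{i^*})\|^2\le V_0/8+\Lambda\eta M^2 .
\]
We have $Px_{i^*}=0$. So, as in~\eqref{eq:ideal}, the final sweep $\mathsf D(1)$ ends within $\Lambda\eta M$ of the state $(x_{i^*},-P\nabla f(x_{i^*}))$. At that state $V=\|\Pi\nabla f(x_{i^*})\|^2$. Hence $V_N\le(1/8+\Lambda\eta)V_0$, which is at most $V_0/2$ for $C_0$ large enough.
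\end{proof}

Fix such a $C_0$. Each round of Schedule II has $O(\ell+h^\theta)=O(h^\theta)$ iterations. There are $2^{j^*}(2h+1)$ rounds and one final sweep, and $2^{j^*}\le(4\rho\kappa/H)^\theta=O((\kappa/h^2)^\theta)$. Thus
\begin{align}\label{eq:NII}
N=O\big(\kappa^\theta h^{1-\theta}\big)=O\big(\kappa^\theta\ell^{(1-\theta)/\theta}\big).
\end{align}

\subsection{Completion of the Proof}
Both schedules halve $V$ over one period. The bounds~\eqref{eq:NI} and~\eqref{eq:NII}, with the rule that selects the schedule, give~\eqref{eq:N}. By construction $0\le\alpha_k\le4\kappa$. Since $\gamma_j\le\tau$, and $1/T$ and $1/\delta$ are at most $(2\kappa\tau)^{O(1)}$, the bound on $\beta_k$ follows.

It remains to bound the states within a period that starts at time $jN$. At the start of every sweep, $\|x\|+\|u\|\le(2\kappa)^{O(1)}\sqrt{V_{jN}}$. This follows from Proposition~\ref{prop:I} and Lemma~\ref{lem:eb} for Schedule I, and from Proposition~\ref{prop:II} for Schedule II. By Proposition~\ref{prop:sweep}, an even number of iterations of a sweep increases $\|x\|+\|u\|$ by at most a factor $(2\kappa\tau)^{O(1)}$. The same holds for any single iteration, by the bounds on the step sizes. It also holds throughout a primal block, by Proposition~\ref{prop:block}, since the minimizer of $f+\ip u\cdot$ has norm at most $\kappa\|u\|$. Lemma~\ref{lem:eb} now gives $V_k\le(2\kappa\tau)^{O(1)}V_{jN}$ for $jN\le k<(j+1)N$. Together with $V_{jN}\le2^{-j}V_0$, this proves~\eqref{eq:allk}. \hfill$\square$

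\end{spacing}
\end{document}
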